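# One Swap Suffices: A Direct Proof that Privacy Implies Distributional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained with differential privacy (DP) behaves similarly, on average, on its training examples and on fresh ones. Kulynych, Yang, Yu, Błasiok, and Nakkiran (2022) quantify this: under $(\epsilon,\delta)$-DP, no $[0,1]$-valued test has an expected train–test gap above $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. Existing proofs first derive a bound for two fixed datasets from the hypothesis-testing view of DP, and then transfer it to random data. We give a direct proof that applies the definition of DP once, to one event, and ends with a one-line identity. Conditioning the same argument on the trained model replaces $\epsilon$ by $\epsilon/2$ in the bound, which we show is optimal for every sample size. We also give a short proof, with a better constant, of their bound on the expected absolute gap.

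## 1 Introduction

Most of what a practitioner can measure during training is measured on the training set. Such measurements are useful only if they carry over to new data, and this concerns more than average loss: subgroup accuracy and robustness should carry over too. *Distributional generalization* (DG) requires this of all bounded tests at once (Nakkiran and Bansal, 2020).

The central theoretical result of Kulynych et al. (2022) is that private training guarantees DG. They show that $\delta$-stability in total variation (TV) implies $\delta$-DG (their Theorem 2.5), and that $(\epsilon,\delta)$-DP implies TV stability (their Proposition 2.6) with parameter

$$
B(\epsilon,\delta)\;\triangleq\;\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}.
$$

Together these say that $(\epsilon,\delta)$-DP implies $B(\epsilon,\delta)$-DG. Their Theorem 2.5 is the case $\epsilon=0$ of this statement.

**Testing Two Examples on One Model.** We pass a training example and a fresh example through the same test, with the same model and the same random threshold. Only outcomes in which exactly one example passes contribute to the gap. There are two such events. They are disjoint, and swapping the examples turns one into the other. These two facts give the bound, without an intermediate stability guarantee.

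**Obtaining the Optimal Constant.** The constant $B(\epsilon,\delta)$ is tight for TV stability, but it turns out not to be tight for DG. The fresh example is independent of the model, which constrains our two events more than disjointness does. Using this halves $\epsilon$.

**Our Contributions.**

1. We prove that $(\epsilon,\delta)$-DP implies $B(\epsilon,\delta)$-DG from the definitions alone, with one application of the DP inequality (Theorem 2.3).
2. We refine the argument to give $B(\epsilon/2,\delta)$-DG, and show that this cannot be improved (Theorem 2.4 and Proposition 2.5).
3. We show that bounding the expected absolute gap costs only an additional $1/\sqrt n$ (Proposition C.2).

The first item is the simplified proof, and it does not depend on the other two. Replacing one example by a fresh one is a classical idea, and at $\epsilon=0$ our proof reduces to that folklore argument. The simplification is that the same single step also gives the bound for every $\epsilon$. Appendix A compares the proofs.

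## 2 Theory of Generalization from One Swap

We begin with the definitions, then state the known guarantee, and end with its optimal form.

**Notation.** Examples are drawn from a distribution $\mathcal D$ on a space $\mathbb D$. A randomized training algorithm $\mathcal T$ maps a dataset $S=(z_1,\dots,z_n)\in\mathbb D^n$ to a model $\theta\in\Theta$, and may depend on the order of the examples. Two datasets of size $n$ are *neighbours* if they differ in at most one position. We write $z\sim S$ for an entry chosen at a uniformly random position. All sets and functions are measurable, $\epsilon\ge0$, and $\delta\in[0,1]$.

### 2.1 Distributional Generalization and Privacy

**Definition 2.1** (DG, as in Kulynych et al., 2022). The *gap* of a test $\phi:\mathbb D\times\Theta\to[0,1]$ is

$$
\operatorname{gap}(\phi)\;\triangleq\;\mathop{\mathbb E}_{S\sim\mathcal D^n,\;z\sim S}\phi\big(z;\mathcal T(S)\big)\;-\mathop{\mathbb E}_{S\sim\mathcal D^n,\;z'\sim\mathcal D}\phi\big(z';\mathcal T(S)\big).
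$$

We say that $\mathcal T$ satisfies *$\beta$-DG* if $|\operatorname{gap}(\phi)|\le\beta$ for every test.

**Definition 2.2** (DP; see Dwork and Roth, 2014). We call $\mathcal T$ *$(\epsilon,\delta)$-DP* if all neighbours $S,S'$ and all sets $K\subseteq\Theta$ satisfy

$$
\Pr[\mathcal T(S)\in K]\le e^\epsilon\Pr[\mathcal T(S')\in K]+\delta .
$$

The case $\epsilon=0$ is called *$\delta$-TV stability*.

### 2.2 Distributional Generalization Directly from Privacy

**Theorem 2.3** (Kulynych et al., 2022; see also Humphries et al., 2020). *Every $(\epsilon,\delta)$-DP algorithm satisfies $B(\epsilon,\delta)$-DG. In particular, every $\delta$-TV stable algorithm satisfies $\delta$-DG.*

Our proof is in Appendix B.1. The other statements of this section are proved in the rest of Appendix B.

**From a Short Proof to a Sharp Bound.** Running the proof conditionally on the model gives more:

**Theorem 2.4.** *Every $(\epsilon,\delta)$-DP algorithm satisfies $\beta$-DG with*

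$$
\beta=B(\epsilon/2,\delta)=\delta+(1-\delta)\tanh(\epsilon/4).
$$

For example, under $(1,0)$-DP the bound falls from about $0.462$ to about $0.245$. No smaller constant holds in general:

**Proposition 2.5.** *For all $\epsilon,\delta$ and all integers $n,k\ge1$, there are a distribution on $k$ points, an $(\epsilon,\delta)$-DP algorithm on datasets of size $n$, and a test whose gap equals $(1-1/k)^n\,B(\epsilon/2,\delta)$.*

This is consistent with the tightness result of Kulynych et al. (2022), which concerns the TV distance between the outputs on two fixed datasets.

**Guarantees for the Absolute Gap.** In Definition 2.1, positive and negative gaps from different training runs can cancel. Appendix C gives a bound that does not rely on this cancellation.

## 3 Related Work

**Stability and Generalization.** That stability under replacement of one example implies generalization in expectation is classical (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Dwork et al. (2015) describe its application to DP as folklore, and Bassily et al. (2016) treat TV stability. Alabdulmohsin (2016) studies generalization of all bounded tests under the name *uniform generalization*, and derives tail bounds from it.

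**Membership Inference.** The gap of a test is the advantage of a membership inference attack. In that language, Humphries et al. (2020, Theorems 3.1 and 3.4) obtained the constant $B(\epsilon,\delta)$, and theirs is the closest earlier proof. Pairing a training example with a fresh one also underlies the work of Steinke and Zakynthinou (2020). Our two events can be read as the correct and incorrect guesses of an attacker who may abstain, a device used in privacy auditing by Steinke et al. (2023).

**Posterior versus Prior.** The constant $\tanh(\epsilon/4)$ is the known sharp bound on the TV distance between distributions at Hilbert projective distance $\epsilon$ (Cohen and Fausti, 2023). Applied to the posterior and prior of a training example, it yields the case $\delta=0$ of Theorem 2.4. Kazan et al. (2025) give related posterior-to-prior bounds under probabilistic DP. We are not aware of an earlier statement of Theorem 2.4 for general $(\epsilon,\delta)$. Our lower bound adapts the bitwise randomized response of RAPPOR (Erlingsson et al., 2014).

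## 4 Conclusions and Future Work

The DG guarantee of private training follows from applying the definition of DP to a single event. Keeping the training example and the fresh example in one experiment also reveals the optimal constant, which is lost when passing through TV stability. A natural next step is to apply the same argument to the full privacy profile of an algorithm such as DP-SGD, rather than to one pair $(\epsilon,\delta)$.

## A Comparison with Earlier Proofs

The proofs of Theorem 2.3 by Humphries et al. (2020) and Kulynych et al. (2022) have two stages. The first adds the two hypothesis-testing inequalities of Kairouz et al. (2015) to bound how well two fixed neighbouring datasets can be distinguished. Kulynych et al. convert this into a TV bound using Le Cam's relation and an optimal test. The second stage transfers the bound to i.i.d. data.

Even with the testing terminology removed, this route applies DP twice, to an event and to its complement in opposite directions, and also needs the replacement argument. Our proof uses one DP inequality, inside the replacement argument. The role of the second inequality is played by the fact that two disjoint events have total probability at most one. Against a fully compressed version of the earlier route this saving is modest, since that route is already short.

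The two arguments also differ in what they can prove. The implication from DP to TV stability is tight (Kulynych et al., 2022), and so is the implication from TV stability to DG (Proposition 2.5 with $\epsilon=0$). Hence no proof that retains only the TV stability parameter can reach Theorem 2.4.

## B Proofs Deferred from the Main Body

### B.1 Privacy Implies Distributional Generalization

*Proof of Theorem 2.3.* Independently draw $S\sim\mathcal D^n$, a uniform position $i$, a fresh example $z'\sim\mathcal D$, and a uniform threshold $t\in[0,1]$. Put $z=z_i$ and $\theta=\mathcal T(S)$, and let

$$
u=\Pr\big[\phi(z';\theta)\le t<\phi(z;\theta)\big],\qquad
v=\Pr\big[\phi(z;\theta)\le t<\phi(z';\theta)\big].
$$

Then $u-v=\Pr[t<\phi(z;\theta)]-\Pr[t<\phi(z';\theta)]=\operatorname{gap}(\phi)$. The two events are disjoint, so $u+v\le1$.

Let $S'$ be $S$ with $z'$ in position $i$. For fixed $S,i,z',t$, the first event is a set of models. Apply DP to this set and the neighbours $S,S'$, and average. Since $(S',z',z,t)$ has the same law as $(S,z,z',t)$, the result is

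$$
u\le e^\epsilon v+\delta. \tag{1}
$$

Therefore

$$
(e^\epsilon+1)(u-v)=(e^\epsilon-1)(u+v)+2(u-e^\epsilon v)\le e^\epsilon-1+2\delta. \tag{2}
$$

Replacing $\phi$ by $1-\phi$ changes the sign of the gap and gives the other direction. ∎

*Remark.* The proof does not use the TV stability bound of Kulynych et al. (2022, Proposition 2.6), but (2) recovers it as well. For neighbours $S,S'$, let $p=\Pr[\mathcal T(S)\in K]$ and $q=\Pr[\mathcal T(S')\in K]$, and take $u=(1+p-q)/2$ and $v=1-u$. Averaging $p\le e^\epsilon q+\delta$ and $1-q\le e^\epsilon(1-p)+\delta$ gives (1), so $p-q=u-v\le B(\epsilon,\delta)$. This is their calculation in our notation.

### B.2 The Optimal Constant

*Proof of Theorem 2.4.* Keep the experiment of Appendix B.1, and fix versions of the following functions of $(\theta,t)$, with $a,b\in[0,1]$:

$$
a=\Pr[t<\phi(z;\theta)\mid\theta,t],\qquad b=\Pr[t<\phi(z';\theta)\mid\theta,t],\qquad d=a-b.
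$$

Then $\mathbb E\,d=\operatorname{gap}(\phi)$. As $z'$ is independent of $(z,\theta,t)$, the events defining $u$ and $v$ have conditional probabilities $a(1-b)$ and $b(1-a)$.

Put $s=e^{\epsilon/2}$, $\kappa=\frac{s-1}{s+1}$, and $W=\{(\theta,t):d>\kappa\}$. The set $W$ is deterministic, so the derivation of (1) still applies when both events are intersected with $\{(\theta,t)\in W\}$. It gives

$$
\mathbb E\Big[\mathbf 1_W\big(a(1-b)-s^2\,b(1-a)\big)\Big]\le\delta. \tag{3}
$$

On $W$ we have $0\le\frac{1-d}{2}\le\frac1{s+1}$. Since $b+(1-a)=1-d$, the AM–GM inequality gives

$$
b(1-a)\le\Big(\frac{1-d}{2}\Big)^2\le\frac{1-d}{2(s+1)}.
$$

Hence, on $W$,

$$
a(1-b)-s^2b(1-a)=d-(s^2-1)\,b(1-a)\ge d-\frac{(s-1)(1-d)}{2}=\frac{s+1}{2}\,(d-\kappa).
$$

Substituting into (3),

$$
\operatorname{gap}(\phi)\le\kappa+\mathbb E\big[\mathbf 1_W(d-\kappa)\big]\le\kappa+\frac{2\delta}{s+1}=B(\epsilon/2,\delta).
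$$

The same bound for $1-\phi$ completes the proof. ∎

### B.3 A Matching Algorithm

*Proof of Proposition 2.5.* Let $\mathcal D$ be uniform on $\{1,\dots,k\}$, and let $s=e^{\epsilon/2}$. Let $x(S)\in\{0,1\}^k$ record which points occur in $S$, and obtain $R(S)$ from $x(S)$ by flipping each bit independently with probability $1/(s+1)$. The algorithm $\mathcal T$ outputs $x(S)$ with probability $\delta$, and $R(S)$ otherwise.

For neighbours $S,S'$, the vectors $x(S)$ and $x(S')$ differ in at most two bits. Each of these bits changes the probability of any output of $R$ by a factor of at most $s$. Thus

$$
\Pr[\mathcal T(S)\in K]\le\delta+(1-\delta)\,s^2\Pr[R(S')\in K]\le\delta+e^\epsilon\Pr[\mathcal T(S')\in K],
$$

so $\mathcal T$ is $(\epsilon,\delta)$-DP.

Take the test $\phi(z;\theta)=\theta_z$. For fixed $S$ and $z$, its mean is $\delta+(1-\delta)\frac{s}{s+1}$ if $z$ occurs in $S$, and $(1-\delta)\frac1{s+1}$ otherwise. These values differ by $B(\epsilon/2,\delta)$. A training example always occurs in $S$, while a fresh example is absent with probability $(1-1/k)^n$. This gives the stated gap. ∎

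## C Strong Distributional Generalization

**Definition C.1** (Kulynych et al., 2022). We say that $\mathcal T$ satisfies *$\beta$-strong DG* if, for every test $\phi$,

$$
\mathop{\mathbb E}_{S\sim\mathcal D^n,\;\theta=\mathcal T(S)}\Big|\mathop{\mathbb E}_{z\sim S}\phi(z;\theta)-\mathop{\mathbb E}_{z'\sim\mathcal D}\phi(z';\theta)\Big|\le\beta.
$$

Kulynych et al. show that $\delta$-TV stability implies $4\delta$-strong DG when $n\ge2/\delta^2$. Following Bassily et al. (2016), they build an auxiliary stable mechanism that estimates the sign of the gap, and then use composition. Leaving one example out of a smoothed sign, as is standard in Stein's method (Ross, 2011), avoids both steps.

**Proposition C.2.** *For every $n$, an $(\epsilon,\delta)$-DP algorithm satisfies $\big(B(\epsilon/2,\delta)+1/\sqrt n\big)$-strong DG. In particular, if $n\ge2/\delta^2$, then $\delta$-TV stability implies $(1+1/\sqrt2)\,\delta$-strong DG.*

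*Proof.* Write

$$
\psi_i=\phi(z_i;\theta)-\mathop{\mathbb E}_{z'\sim\mathcal D}\phi(z';\theta)\in[-1,1],\qquad
g=\frac1n\sum_{i=1}^n\psi_i,\qquad g_i=g-\frac{\psi_i}{n}.
$$

We must bound $\mathbb E|g|$. For $\tau>0$, let $h(x)$ be $x/\tau$ clipped to $[-1,1]$. This function is $(1/\tau)$-Lipschitz. It also satisfies $|x|\le xh(x)+\tau/4$, because $xh(x)=|x|$ when $|x|\ge\tau$, and $|x|-x^2/\tau\le\tau/4$ always. Therefore

$$
|g|\le\frac\tau4+\frac1n\sum_i\psi_ih(g)\le\frac\tau4+\frac1{n\tau}+\frac1n\sum_i\psi_ih(g_i). \tag{4}
$$

Fix $i$ and condition on all examples except $z_i$. Then $\mathcal T$ is an $(\epsilon,\delta)$-DP algorithm on the single example $z_i\sim\mathcal D$, and $g_i$ is a function of $\theta$ alone. Theorem 2.4, applied to the $[0,1]$-valued test

$$
(z;\theta)\mapsto\tfrac12+h(g_i)\big(\phi(z;\theta)-\tfrac12\big),
$$

bounds the conditional expectation of $\psi_ih(g_i)$ by $B(\epsilon/2,\delta)$. Taking expectations in (4) with $\tau=2/\sqrt n$ proves the claim. ∎
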